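# Exact Target Counting and Localization in Sensor Networks Without the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. modeled a field of $N$ grids and $M$ sensors by a matrix of independent Gaussian fading coefficients, each divided by a distance raised to a power $\alpha\ge2$. They asserted that $O(k\log(N/k))$ random sensors give this matrix the Restricted Isometry Property (RIP), on which they based target recovery. We show that RIP fails with high probability whenever $M=o(N)$, under every rescaling of the columns. We then prove a recovery guarantee without it. Assume a square field, uniformly random sensors, known fading coefficients, and a bounded number of targets per grid. With high probability, a greedy polynomial-time algorithm exactly recovers all configurations occupying at most $k$ grids. It needs $O(k\log(eN/k))$ sensors if $\alpha>2$ and $O(k\log N)$ sensors if $\alpha=2$. When $k,M\le N^{1-\varepsilon}$, the worst-case noise it tolerates is within a constant factor of the best possible for any sensor placement and any decoder.**

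Keywords: sensor networks, target counting, target localization, compressive sensing, path loss

## I. Introduction

A sensor network that monitors $k$ occupied grids among $N$ should need far fewer than $N$ sensors. Compressive sensing (CS) suggests about $k\log(N/k)$. However, the sensing matrix is imposed by propagation, and one target close to a sensor can drown out all the others.

Zhang, Cheng, Zhang, Cui, Li and Liang [1] studied this problem under Rayleigh fading and a decay exponent $\alpha\in[2,5]$. Their Theorem 4.1 asserts RIP with $O(k\log(N/k))$ sensors. Their Theorem 5.1 asserts that Greedy Matching Pursuit (GMP) is exact on noiseless data when the RIP constant of order $k+1$ is below $1/k$.

Two gaps separate these statements from a guarantee with few sensors. First, so small a constant forces $\Omega(\min\{k^3,N\})$ rows for any matrix [2, Theorem 6.8]. Second, the asserted RIP does not hold. In this paper we close both gaps by decoding the field outward from an empty disc. Our contributions are the following.

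- We prove that, when $M=o(N)$, with high probability no column scaling of the matrix obeys RIP, even of order two (Theorem 4.1).
- We give a greedy algorithm, Frontier Matching Pursuit (FMP), for a square field with known fading and at most $m$ targets per grid. With high probability it recovers all $k$-sparse configurations from $O(m^2k\log(eN/k))$ random sensors when $\alpha>2$, and from $O(m^2k\log N)$ when $\alpha=2$ (Theorem 5.1). The targets may cluster arbitrarily and may be chosen after the matrix is drawn.
- We show that FMP withstands adversarial noise. For fixed $m$ and $k,M\le N^{1-\varepsilon}$, its tolerance is optimal up to a constant factor (Theorem 6.1).

Section II reviews earlier work and Section III collects standard tools. Section IV states the model and disproves RIP. Section V develops and analyzes FMP. Section VI proves the converse, and Section VII concludes.

## II. Related Work

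**Recovery under RIP.** The sharp condition for $\ell_1$-minimization is $\delta_{2k}<1/\sqrt2$ [3], and the sharp condition for $k$ steps of Orthogonal Matching Pursuit is $\delta_{k+1}<1/\sqrt{k+1}$ [4]. Greedy methods for binary signals, close in spirit to GMP, have been analyzed under RIP and coherence conditions [5], [6]. Theorem 4.1 and its proof show that these hypotheses fail in the present model. Convex recovery of finite-valued signals is studied in [7], with sample bounds for identically distributed Gaussian entries.

**Nonidentical channels.** Yang et al. [8] and Wimalajeewa and Varshney [9] allow a different variance for each column. Here the variance depends jointly on the row and the column. Chun and Adcock [10] obtain RIP-type bounds for multi-sensor systems, with sample sizes that depend on the sensor profiles.

Apart from [1], the closest setting is that of Ganapathy, Caramanis and Ying [11]. They study a null space property with $O(k\log N)$ measurements after the fading is averaged out, with sources on one circle and sensors on concentric circles. Wang et al. [12] treat path loss in multi-cell activity detection, with a sparsity bound in each cell and a number of antennas tending to infinity. We know of no earlier valid polynomial-time guarantee with $O(k\log N)$ sensors for all configurations in the model of [1].

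**Ideas used here.** Decoding that spreads from a seed is the principle of spatially coupled CS [13], [14]. There the seed is built into a designed matrix, whereas here it must be found in the unknown signal. Our inner loop is a local search in the tradition of bit flipping [15] and of [16]. Chains of shrinking discs approaching a boundary point, and the covering proof of the Hardy–Littlewood inequality, are classical devices of analysis [17].

## III. Fundamentals

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. A set used as a subscript restricts a vector to those coordinates or a matrix to those rows. A matrix $A$ obeys RIP with parameters $(k,\delta)$ if
$$(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2$$
for all $k$-sparse $h$. The least such $\delta$ is $\delta_k$.

We use four standard facts. In the first two, $g$ is a standard Gaussian vector in $\mathbb R^d$; see [18].

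**(F1)** If $0\le\lambda_i\le\lambda$ and $\sum_i\lambda_i=1$, then $\Pr\{|\sum_i\lambda_ig_i^2-1|>0.1\}\le2e^{-c'/\lambda}$ for an absolute constant $c'>0$.

**(F2)** The variable $X=(\|g\|-\sqrt d)_+$ satisfies $\Pr\{X>x\}\le e^{-x^2/2}$. Integrating gives $\mathbb E e^{X^2/4}\le2$.

**(F3)** Take finitely many closed discs of radii at least $1$, centered at $q$ distinct points of $\mathbb Z^2$. Some pairwise disjoint subfamily has radii satisfying $49\sum\rho^2\ge q$. Indeed, Vitali's lemma gives a disjoint subfamily whose threefold enlargements cover all the discs, and a disc of radius $3\rho$ contains at most $49\rho^2$ lattice points.

**(F4)** For $L\ge1$, the number of $h\in\mathbb Z^d$ with $\|h\|^2\le q$ is at most
$$e^{qL}\Big(\sum_{z\in\mathbb Z}e^{-Lz^2}\Big)^d\le\exp(qL+4de^{-L}).$$

## IV. Problem Formulation

### A. The Sensing Model

The grids are the points of $\Gamma=\{1,\dots,n\}^2$, and $N=n^2$. Sensors occupy $M$ distinct grids $p_1,\dots,p_M$, chosen uniformly at random. Fix $\alpha\ge2$ and put
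$$A_{iv}=G_{iv}w_{iv},\qquad w_{iv}=\max\{1,|p_i-v|\}^{-\alpha},$$
where the $G_{iv}$ are independent standard Gaussians, independent of the placement. The maximum only assigns a value at distance zero.

Up to scale, $A$ is the real part of the Rayleigh matrix $\tilde A$ of [1], whose imaginary part uses an independent copy of $G$. Our algorithm needs only the real part. Our converse allows the decoder both parts.

The decoder knows $A$ and the sensor positions, and observes $y=As+e$, where $e$ is a noise vector. We recover the class
$$\mathcal X_K=\{s\in\mathbb Z^\Gamma:\|s\|^2\le K\},\qquad 1\le K\le N.$$
A configuration with $k$ occupied grids and at most $m$ targets in each belongs to $\mathcal X_{m^2k}$. Define
$$L=\begin{cases}\log(eN/K),&\alpha>2,\\ \log(eN),&\alpha=2,\end{cases}\qquad \eta(K,M)=K\sqrt L\left(\frac{M}{NKL}\right)^{\alpha/2}.\tag{1}$$
Then $L\ge1$, $N\le Ke^L$ and $KL\ge\log N$.

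Write $\mu=M/N$. For a vector $h$, let
$$\sigma_i(h)^2=\sum_vw_{iv}^2h_v^2,\qquad g_i(h)=(Ah)_i/\sigma_i(h),$$
with $g(0)=0$. For a fixed placement and a fixed $h\ne0$, the vector $g(h)$ is standard Gaussian.

### B. Can $A$ Be Normalized to Obey RIP?

Equation (18) of [1] replaces the variance of a reading by its average over sensor positions, and then treats the reading as Gaussian. The reading is actually a mixture of Gaussians with very different variances, and the conclusion does not survive.

*Theorem 4.1:* Fix $\delta<1$ and let $M/N\to0$ with $M\ge1$. With probability tending to $1$, there is no diagonal matrix $\Delta$ for which $A\Delta$ obeys RIP with parameters $(2,\delta)$.

*Proof:* Condition on $p_1$ and take two grids $v,v'$ at distance $1$ from it. The entries $A_{1v}$ and $A_{1v'}$ are standard Gaussian, while
$$\mathbb E\sum_{i\ne1}A_{iv}^2\le\frac{M-1}{N-1}\sum_{z\in\mathbb Z^2}\max\{1,|z|\}^{-2\alpha}=O(\mu).$$
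The same bound holds for $v'$. Hence the angle $\phi$ between these two columns satisfies $\sin\phi\to0$ in probability. Nonzero column scalings preserve $\sin\phi$.

Under RIP, the Gram matrix $H$ of the two scaled columns has eigenvalues in $[1-\delta,1+\delta]$. This would give
$$\sin^2\phi=\frac{\det H}{H_{11}H_{22}}\ge\frac{4\det H}{(\operatorname{tr}H)^2}\ge1-\delta^2.\qquad■$$

## V. Frontier Matching Pursuit for Target Counting and Positioning

### A. FMP – A Greedy Algorithm That Grows a Decoded Disc

Suppose all targets inside a disc are known and have been subtracted from $y$. A small group of sensors well inside the disc is at roughly one common distance from each remaining grid. These rows therefore behave like an ordinary Gaussian matrix with rescaled columns.

To decode a grid on the boundary, FMP uses a chain of such groups that shrink toward it. Each group reduces the nearby error enough for the next one to work. At the end the error is an integer vector of norm below $1$, so it vanishes.

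**Constants.** Put $C_1=72\cdot5^\alpha$. Choose $B\ge4C_1+1$, requiring also $B^{(\alpha-2)/2}\ge1+2C_1$ if $\alpha>2$. Set
$$Q=12(4B)^\alpha,\qquad\gamma=\frac1{8QB}.$$
Next choose $D\ge144$, and then $\Lambda>490$, sufficiently large as specified in the proofs. All these constants depend only on $\alpha$. Let
$$r^2=DL/\mu,\qquad R^2=\Lambda Kr^2.$$
We assume $\Lambda DKL\le M\le N$, which gives
$$r\ge12,\qquad R\le n,\qquad r^2\le\frac N{\Lambda K}\le e^L.\tag{2}$$

**Stages.** Given a *seed* $c\in\Gamma$, order the grids by distance from $c$, breaking ties lexicographically. A *stage* is a pair $(c,j)$ with $t=|j-c|\ge r$. Let $U$ consist of $j$ and all later grids. Define
$$\rho_l=B^{-l}\min\{t,R\},\qquad\kappa_l=\rho_l^2/r^2,$$
and let $T$ be the largest integer with $B^{\alpha T}\le\kappa_0$. For the *levels* $l=0,\dots,T$ we have
$$\mu\rho_l^2=DL\kappa_l,\qquad1\le\kappa_0^{1-2/\alpha}\le\kappa_l\le M.\tag{3}$$
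Level $l$ uses the sensors $I_l$ and the window $W_l$ given by
$$o_l=j+\frac{\rho_l}t(c-j),\qquad I_l=\{i:|p_i-o_l|\le\rho_l/2\},\qquad W_l=\{v\in U:|v-j|\le B\rho_l\}.$$
Put $J=\bigcup_lI_l$. Within level $l$, $a_v$ denotes column $v$ of $A_{I_l}$.

**Algorithm 1** FMP

Input: the matrix $A$, the sensor positions, the readings $y$, and an upper bound $K$.

Output: an estimate of $s$.

```
for each seed c in Γ do
    x^c ← 0
    for each stage (c, j), in order do
        z ← 0
        for l = 0, ..., T do
            y' ← (y − A(x^c + z)) restricted to I_l
            repeat at most M times
                pick v in W_l with |<a_v, y'>| > (2/3)||a_v||²
                if there is no such v, leave the repeat loop
                d ← sign <a_v, y'>
                z_v ← z_v + d;   y' ← y' − d·a_v
        (x^c)_j ← z_j
return the most frequent vector among the x^c
```

A stage costs $O(M^2N)$ real-number operations, so FMP costs $O(M^2N^3)$. It needs neither the true sparsity nor the noise level.

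### B. Performance Analysis

*Theorem 5.1:* For every $\alpha\ge2$ there are constants $C_*,c_*>0$ with the following property. In the model of Section IV-A, suppose $C_*KL\le M\le N$. Then, with probability at least $1-e^{-L}$, FMP returns $s$ from $As+e$ simultaneously for all $s\in\mathcal X_K$ and all noise vectors with $\|e\|\le c_*\,\eta(K,M)$.

We take $C_*=\Lambda D$. The proof shows that most seeds have well-behaved sensor groups, analyzes one level and then one stage, and finally shows that no signal can spoil many seeds.

We begin with the geometry. For $i\in I_l$,
$$\rho_l/2\le|p_i-j|\le3\rho_l/2,\qquad|p_i-c|<t.\tag{4}$$
In particular, the $I_l$ are disjoint. Every $v\in U$ has $|v-c|\ge t$, and hence $|v-o_l|\ge\rho_l$. It follows that
$$|p_i-v|\ge\rho_l/2,\qquad w_{iv}\le3^\alpha w_{i'v}\qquad(i,i'\in I_l,\ v\in U).\tag{5}$$

Define
$$\|h\|_{(l)}^2=\sum_{i\in I_l}\sigma_i(h)^2,\qquad X_l(h)=\big(\|g(h)_{I_l}\|-\sqrt{|I_l|}\big)_+.$$
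Call a seed *regular* if the following conditions hold at every level of each of its stages. They do not involve the signal.

**(H1)** $\mu\rho_l^2/32\le|I_l|\le4\mu\rho_l^2$.

**(H2)** Every integer vector $h$ supported on $W_l$ with $\|h\|^2\le4\kappa_l$ satisfies
$$0.9\|h\|_{(l)}^2\le\|A_{I_l}h\|^2\le1.1\|h\|_{(l)}^2.$$

**(H3)** Every integer vector $u$ supported on $W_l$ with $\|u\|^2\le\kappa_l$ satisfies
$$\sum_{l'=l+1}^TX_{l'}(u)^2\le\begin{cases}DL\kappa_l,&\alpha>2,\\ DL\|u\|^2,&\alpha=2.\end{cases}$$

*Lemma 5.2:* If $D$ is large enough, at least $0.9N$ seeds are regular with probability at least $1-10e^{-10L}$.

*Proof:* Fix a stage and a level. We have $o_l\in[1,n]^2$ and $12\le\rho_l\le n$. The disc defining $I_l$ contains the square of half-side $\rho_l/3$ about $o_l$, so it contains between $\rho_l^2/16$ and $2\rho_l^2$ grids. Chernoff's bounds remain valid for sampling without replacement [19]. Thus (H1) fails with probability at most $2e^{-DL\kappa_l/128}$.

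By (2), $|W_l|\le9B^2\rho_l^2\le9B^2\kappa_le^L$. By (F4), there are at most $e^{40B^2\kappa_lL}$ vectors to consider in (H2). For each of them, (5) gives $\sigma_i(h)^2\le9^\alpha\|h\|_{(l)}^2/|I_l|$ on $I_l$. Given a placement satisfying (H1), fact (F1) bounds the failure probability of (H2) by
$$2\exp\big(40B^2\kappa_lL-c'9^{-\alpha}DL\kappa_l/32\big).$$

For a fixed placement and a fixed $u$, the $X_{l'}(u)$ are independent. By (F2), their squares sum to more than $x$ with probability at most $2^{T-l}e^{-x/4}\le\kappa_le^{-x/4}$. Using (F4) again, (H3) fails with probability at most
$$\kappa_le^{(40B^2-D/4)\kappa_lL}\quad(\alpha>2),\qquad e^L\sum_{q\ge1}e^{(5-D/4)qL}\quad(\alpha=2).$$

Now use (3) and $T+1\le\kappa_0$. For large $D$, a stage violates one of the conditions with probability at most $\kappa_0\exp(-c_0DL\kappa_0^{1-2/\alpha})$, where $c_0>0$ depends only on $\alpha$.

If $\alpha=2$, summing over the stages of one seed gives at most $N^2e^{-c_0DL}\le e^{-10L}$ for large $D$.

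For $\alpha>2$ we use the following count, which holds for every $\alpha\ge2$, every seed and every integer $q\ge1$:
$$\#\{j:q\le\kappa_0<q+1\}\le20qe^L.\tag{6}$$
Indeed, such stages with $t\le R$ have $t^2<2qr^2$, so there are at most $18qr^2$ of them. If one with $t>R$ occurs, then $K\le2q$, and so $N\le2qe^L$. Hence the seed is irregular with probability at most
$$40e^L\sum_{q\ge1}q^2\exp(-c_0DLq^{1-2/\alpha})\le e^{-10L}$$
for large $D$. Markov's inequality finishes both cases. ■

Distances between the sensors of $I_l$ and the grids of $W_l$ lie in $[\rho_l/2,2B\rho_l]$. Under (H1), every $h$ supported on $W_l$ therefore satisfies
$$\omega_l\|h\|\le\|h\|_{(l)}\le Q\omega_l\|h\|,\qquad\omega_l=\sqrt{\mu\rho_l^2/32}\,(2B\rho_l)^{-\alpha}.\tag{7}$$
The noise scale of level $l$ is
$$\theta_l=\omega_l\sqrt{\kappa_l}=\theta_0B^{(\alpha-2)l}.\tag{8}$$

*Lemma 5.3:* Assume (H1) and (H2). Suppose level $l$ starts with $y'=A_{I_l}h^0+\xi$, where $h^0$ is an integer vector supported on $W_l$ and
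$$E:=Q\omega_l\|h^0\|+\|\xi\|\le\theta_l/4.$$
Let $h$ be $h^0$ minus the updates made at this level. Then $\|h\|_{(l)}\le6\|\xi\|$ when the level ends.

*Proof:* Initially $\|h\|\le\sqrt{\kappa_l}$ and $\|y'\|\le1.05E$. Each step lowers $\|y'\|^2$ by more than $\|a_v\|^2/3\ge0.3\omega_l^2$.

Suppose $\|h\|\le\sqrt{\kappa_l}$ before a step. Afterwards $\|h\|\le2\sqrt{\kappa_l}$, so (H2) applies and gives
$$\sqrt{0.9}\,\omega_l\|h\|\le\|y'\|+\|\xi\|\le2.05E.$$
Thus $\|h\|\le\sqrt{\kappa_l}$ throughout. The number of steps is at most $(1.05E)^2/(0.3\omega_l^2)<\kappa_l\le M$, so the loop ends because no column qualifies.

At that point $|\langle a_v,y'\rangle|\le\frac23\|a_v\|^2$ for all $v\in W_l$. Integrality gives $|h_v|\le h_v^2$. Applying (H2) to the unit vectors and to $h$, we obtain
$$\langle A_{I_l}h,A_{I_l}h+\xi\rangle\le\frac23\sum_vh_v^2\|a_v\|^2\le\frac{11}{15}\|h\|_{(l)}^2\le\frac{22}{27}\|A_{I_l}h\|^2.$$
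Hence $\|A_{I_l}h\|\le5.4\|\xi\|$, and (H2) gives the claim. ■

*Lemma 5.4:* Let $(c,j)$ be a stage of a regular seed, and suppose all earlier grids have been assigned their true values. Put $f=e+As_{U\setminus W_0}$. If
$$\|s_{W_0}\|\le\gamma\sqrt{\kappa_0},\qquad\|f_J\|\le\gamma\theta_0/24,\tag{9}$$
then the stage assigns the value $s_j$.

*Proof:* Let $h_l$ be $(s-z)_{W_l}$ at the end of level $l$. For $l<T$, let $u_l$ be its restriction to $W_l\setminus W_{l+1}$, which later levels never change. Level $l$ has the form considered in Lemma 5.3, with
$$\xi_l=\Big(f+\sum_{b<l}Au_b\Big)_{I_l}.$$
Its initial error is $s_{W_0}$ if $l=0$ and $(h_{l-1})_{W_l}$ otherwise. Write $\nu_l=\|\xi_l\|$. We prove by induction that
$$6\nu_l\le\gamma\theta_0B^{(\alpha-2)l/2}.\tag{10}$$
This holds for $l=0$ by (9).

*Consequences of (10).* If (10) holds through level $b$, then
$$\|h_b\|_{(b)}\le6\nu_b,\qquad\frac{\|h_b\|}{\sqrt{\kappa_b}}\le\frac{6\nu_b}{\theta_b}\le\gamma B^{-(\alpha-2)b/2}.\tag{11}$$
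To see this, proceed level by level. The initial error has norm at most $\gamma B\sqrt{\kappa_b}$, by (9) or by (11) at the preceding level. Therefore $E\le(QB+1)\gamma\theta_b\le\theta_b/4$. Lemma 5.3, (7) and (8) now give (11).

*Interference from earlier levels.* Assume (10) below level $l$. Take $b<l$ and $v\in W_b\setminus W_{b+1}$, so that $|v-j|>\rho_b$. For $i\in I_l$ and $i'\in I_b$, (4) gives
$$|p_i-v|\ge\tfrac12|v-j|,\qquad|p_{i'}-v|\le\tfrac52|v-j|.$$
Thus $\sigma_i(u_b)\le5^\alpha\sigma_{i'}(u_b)$. Averaging the squares over $i'$ and using (11) yields
$$\sigma_i(u_b)\le6\cdot5^\alpha\nu_b/\sqrt{|I_b|}.$$
Also $\|g(u_b)_{I_l}\|\le\sqrt{|I_l|}+X_l(u_b)$. Put $x_{bl}=X_l(u_b)/\sqrt{DL\kappa_b}$. By (H1),
$$\nu_l\le\|f_{I_l}\|+C_1\sum_{b<l}\nu_b\big(B^{b-l}+x_{bl}\big).\tag{12}$$
The same inequality holds at all earlier levels. By (11), condition (H3) applies to each $u_b$.

*The case $\alpha>2$.* Here $x_{bl}\le1$. Iterating (12) gives $\nu_l\le(1+2C_1)^l\|f_J\|$, and (10) follows from the choice of $B$.

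*The case $\alpha=2$.* Now all the $\theta_l$ are equal, so no growth can be allowed. We strengthen the induction hypothesis to
$$S_l:=\Big(\sum_{b\le l}\nu_b^2\Big)^{1/2}\le\gamma\theta_0/6,$$
which holds at $l=0$. By (H3) and (11), $(\sum_{l'>b}x_{bl'}^2)^{1/2}\le6\nu_b/\theta_0$. Apply Minkowski's inequality to (12) over the levels $0,\dots,l$. Since the sensor groups are disjoint,
$$S_l\le\|f_J\|+\frac{C_1}{B-1}S_{l-1}+\frac{6C_1}{\theta_0}S_{l-1}^2.$$
Each term is at most $\gamma\theta_0/24$, because $B-1\ge4C_1$ and $\gamma\le1/(4C_1)$. This completes the induction.

Finally, (11) and the definition of $T$ give
$$\|h_T\|^2\le\gamma^2\kappa_0B^{-\alpha T}<\gamma^2B^\alpha<1.$$
The integer vector $h_T$ is therefore zero, and $j\in W_T$. ■

It remains to secure (9). A signal chosen with knowledge of $A$ may spoil a particular seed. The next lemma shows that it cannot spoil many.

*Lemma 5.5:* If $D$ and $\Lambda$ are large enough, the following holds with probability at least $1-2e^{-10L}$. For every $s\in\mathcal X_K$, all but at most $N/5$ of the regular seeds $c$ have $s_v=0$ for $|v-c|<r$ and satisfy, at every stage,
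$$\|s_{W_0}\|\le\gamma\sqrt{\kappa_0},\qquad\|A_Js_{U\setminus W_0}\|\le\gamma\theta_0/48.\tag{13}$$

*Proof:* In this proof $C$ denotes constants depending only on $\alpha$ and $B$.

*Crowded seeds.* Call $c$ crowded if $\sum_{|v-c|\le\rho}s_v^2>490K\rho^2/N$ for some $\rho\ge1$. By (F3), at most $N/10$ seeds are crowded. By (2), every other seed satisfies
$$\sum_{|v-c|\le\rho}s_v^2\le\frac{490\rho^2}{\Lambda r^2}\qquad(\rho\ge1).\tag{14}$$
Taking $\rho=r$ shows that $s$ vanishes near $c$.

If $t\le R$, then $W_0$ lies within distance $(B+1)t$ of $c$, so $\|s_{W_0}\|^2\le C\kappa_0/\Lambda$. If $t>R$, then $\|s\|^2\le K=\kappa_0/\Lambda$. The first inequality of (13) follows for large $\Lambda$.

Write $s'=s_{U\setminus W_0}$. For an uncrowded seed we claim that
$$\sigma_i(s')^2\le C\kappa_0\rho_0^{-2\alpha}/\Lambda\qquad(i\in J).\tag{15}$$
If $t\le R$, each $v\in U\setminus W_0$ has $|v-c|\ge2t$, so $|p_i-v|\ge|v-c|/2$ by (4). Summing (14) over dyadic annuli gives
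$$\sigma_i(s')^2\le\sum_{a\ge1}(2^{a-1}t)^{-2\alpha}\cdot\frac{490\cdot4^{a+1}\kappa_0}\Lambda,$$
which proves (15). If $t>R$, use $|p_i-v|\ge\rho_0$ and $\|s\|^2\le\kappa_0/\Lambda$.

*Loud stages.* Call a stage loud if (H1) holds at all its levels and $\|g(s')_J\|^2>20\mu\rho_0^2$. Suppose a regular, uncrowded seed has no loud stage. Then (15) gives $\|A_Js'\|^2\le C\theta_0^2/\Lambda$ at each of its stages, which is the second inequality of (13) for large $\Lambda$. So it suffices to show that, for every $s$, at most $N/10$ seeds have a loud stage.

Fix the placement and $s$. Under (H1), $|J|\le5\mu\rho_0^2$. A standard Gaussian satisfies $\mathbb Ee^{g^2/4}=\sqrt2$, so a given stage is loud with probability at most
$$2^{|J|/2}e^{-5\mu\rho_0^2}\le e^{-2\mu\rho_0^2}.$$
In particular, some stage with $t>R$ is loud with probability at most $N^2e^{-2\Lambda DKL}$.

Suppose more than $N/10$ seeds have a loud stage with $t\le R$. Associate with a stage the disc of radius $t$ about its seed. By (F3), there is a family $\mathcal F$ of such loud stages with disjoint discs and $\sum_{\mathcal F}\mu t^2>M/490$. By (4), stages with disjoint discs use disjoint rows of $G$, so their loudness events are independent. A union bound over all families with these two geometric properties gives probability at most
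$$\sum_{\mathcal F}\prod_{\mathcal F}e^{-2\mu t^2}\le e^{-M/490}\prod_{(c,j):\,r\le t\le R}\big(1+e^{-\mu t^2}\big)\le e^{K-M/490}.$$
The last step uses (6): for large $D$,
$$\sum_{(c,j):\,r\le t\le R}e^{-\mu t^2}\le20Ne^L\sum_{q\ge1}qe^{-DLq}\le Ne^{-L}\le K.$$

Finally, $|\mathcal X_K|\le e^{5KL}$ by (F4), and $N^2\le e^{2KL}$. Summing over $s$ bounds the failure probability by
$$e^{5KL}\big(e^{2KL-2\Lambda DKL}+e^{K-\Lambda DKL/490}\big)\le2e^{-10L}.\qquad■$$

*Proof of Theorem 5.1:* The conclusions of Lemmas 5.2 and 5.5 hold together with probability at least $1-12e^{-10L}\ge1-e^{-L}$.

The quantity $\theta_0$ is proportional to $\rho_0^{2-\alpha}$, and $\rho_0\le R$. Every stage therefore has
$$\theta_0\ge\sqrt{\mu R^2/32}\,(2BR)^{-\alpha}\sqrt{\Lambda K}=c_1\eta(K,M),$$
where $c_1>0$ depends only on $\alpha$. Set $c_*=\gamma c_1/48$. Then (13) implies (9) for every admissible noise vector.

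For each $s$, at least $0.7N$ seeds are regular and satisfy the conclusion of Lemma 5.5. For any such seed, the initial zeros within distance $r$ are correct. Lemma 5.4, applied to the stages in order, gives $x^c=s$. Thus $s$ wins the vote. ■

When $M$ is of order $KL$, the tolerated root-mean-square noise per sensor is of order $\sqrt K\,N^{-\alpha/2}$. This is the size of the reading produced by $K$ targets on the far side of the field.

## VI. Limits on Every Counting Algorithm

We now show that $\eta$ is the correct noise scale. In this section $L$ is defined by (1) with $K=k$.

*Theorem 6.1:* Fix $\alpha\ge2$ and $\varepsilon\in(0,1)$. There is a constant $C^*$ such that the following holds for all sufficiently large $N$, all $1\le k,M\le N^{1-\varepsilon}$, and every sensor placement. With probability at least $0.9$ over the fading, two distinct vectors $s,s'\in\{0,1\}^\Gamma$, each with $k$ ones, satisfy
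$$\|\tilde A(s-s')\|\le C^*\eta(k,M).$$

*Proof:* Note that $\varepsilon\log N\le L\le2\log N$. For a small constant $\zeta>0$ to be chosen, put
$$b=\lceil\sqrt k\,N^{\varepsilon/4}\rceil,\qquad P^2=\zeta kL/\mu,\qquad\tau=\sqrt k\,P^{-\alpha}.$$
For large $N$ we have $b\le n$, $P\ge3$ and $b^2\log P\le P^2$.

Pack at least $N/(4b^2)$ disjoint $b\times b$ blocks into $\Gamma$. Choose a block uniformly, and let $s$ be the indicator of a uniform $k$-subset of it. Let $d_i$ be the distance from $p_i$ to the block. For $\rho\ge b$, at most $49\rho^2/b^2$ blocks come within distance $\rho$ of a given sensor. Hence
$$\mathbb E\,\#\{i:d_i\le\rho\}\le196\mu\rho^2.\tag{16}$$

Set $Y_i=|(\tilde As)_i|/\tau$ and
$$V=\sum_{d_i\le P}\log(2+Y_i)+\sum_{d_i>P}Y_i^2.$$
Given the block and $s$, we have $\mathbb EY_i^2\le2(P/\max\{1,d_i\})^{2\alpha}$. Treat the sensors with $d_i\le b$ together, and group the others into dyadic ranges of $d_i/P$. Jensen's inequality and (16) give
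$$\mathbb EV\le C\mu b^2\log P+C\mu P^2\sum_{a\ge0}\big((a+1)4^{-a}+4^{(1-\alpha)a}\big)\le C_2\zeta kL,$$
where $C$ and $C_2\ge1$ depend only on $\alpha$.

Apply Markov's inequality first to the fading and then to $s$. With probability at least $0.9$ over the fading, there is a block in which at least half of the $k$-subsets have $V\le H:=20C_2\zeta kL$. Fix this block. It has at most $H/\log2\le2H$ sensors with $d_i\le P$.

For each of these subsets and each of these sensors, round the real and imaginary parts of $(\tilde As)_i/\tau$ toward zero. The resulting Gaussian integers $q_i$ satisfy $\sum_i\log(2+|q_i|)\le H$. Since
$$\sum_{q\in\mathbb Z[\mathrm i]}(2+|q|)^{-4}\le\frac1{16}+\sum_{a\ge1}\frac{8a}{(2+a)^4}<1,$$
there are at most $e^{4H}$ such rounded vectors.

Choose $\zeta=\varepsilon/(640C_2)$, so that $4H=\varepsilon kL/8$. For large $N$, the number of subsets under consideration is at least
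$$\tfrac12\binom{b^2}k\ge\tfrac12N^{\varepsilon k/2}\ge\tfrac12e^{\varepsilon kL/4}>e^{4H}.$$
Two of them, $s$ and $s'$, thus have the same rounded vector. Each near sensor contributes at most $8\tau^2$ to $\|\tilde A(s-s')\|^2$, and the far sensors together contribute at most $4H\tau^2$. Therefore $\|\tilde A(s-s')\|\le\tau\sqrt{20H}$, which is a constant multiple of $\eta(k,M)$. ■

The midpoint of $\tilde As$ and $\tilde As'$ is consistent with both configurations at noise level $C^*\eta/2$, so no decoder handles that level. For fixed $m$, this matches Theorem 5.1 up to a constant factor whenever both theorems apply.

The sensor count is also optimal in the following sense. Let $k\le N^{1-\varepsilon}$, and fix the noise level at a positive constant times $k\sqrt L\,N^{-\alpha/2}$. Theorem 5.1 handles this level with $O(kL)$ sensors. Theorem 6.1, applied with $\varepsilon/2$, shows that $\Omega(kL)$ sensors are necessary.

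## VII. Conclusion

The fading matrix of [1] does not obey RIP with $o(N)$ sensors, but exact greedy recovery of every sparse configuration is still possible. With a bounded number of targets per grid, $O(k\log(eN/k))$ random sensors suffice for $\alpha>2$ and $O(k\log N)$ suffice for $\alpha=2$. The noise tolerance is optimal in order when $k,M\le N^{1-\varepsilon}$.

The two sensor bounds have the same order when $k\le N^{1-\varepsilon}$. We have not proved the first bound at $\alpha=2$ for larger $k$. Our constants are large, grow as $\alpha$ decreases to $2$ from above, and have not been tested by simulation. Real-valued amplitudes and multiple target categories are not covered.

## References

[1] B. Zhang, X. Cheng, N. Zhang, Y. Cui, Y. Li, and Q. Liang, "Sparse target counting and localization in sensor networks based on compressive sensing," in *IEEE INFOCOM*, 2011.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

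[3] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery of sparse signals with orthogonal matching pursuit," arXiv:1807.04643.

[5] J. Wen and H. Li, "Binary sparse signal recovery with binary matching pursuit," *Inverse Problems*, vol. 37, 2021.

[6] J. Wen, "Binary least squares: An algorithm for binary sparse signal recovery," *J. Comput. Math.*, vol. 43, no. 2, pp. 493–514, 2025.

[7] S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander, "Compressed sensing for finite-valued signals," arXiv:1609.09450.

[8] G. Yang, V. Y. F. Tan, C. K. Ho, S. H. Ting, and Y. L. Guan, "Wireless compressive sensing for energy harvesting sensor nodes," arXiv:1211.1137.

[9] T. Wimalajeewa and P. K. Varshney, "Wireless compressive sensing over fading channels with distributed sparse random projections," arXiv:1504.03974.

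[10] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758.

[11] H. Ganapathy, C. Caramanis, and L. Ying, "Exploiting sparse dynamics for bandwidth reduction in cooperative sensing systems," arXiv:1210.7543.

[12] Z. Wang, Y.-F. Liu, Z. Wang, and W. Yu, "Covariance-based activity detection in cooperative multi-cell massive MIMO: Scaling law and efficient algorithms," arXiv:2311.15299.

[13] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[14] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

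[16] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm," arXiv:1711.04952.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
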